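# Clipped AdaGrad-Norm and Adam-Norm Match the High-Probability Guarantees of Every Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Chezhegov et al. (2025) showed that, under heavy-tailed noise, AdaGrad and Adam can need a number of steps polynomial in the inverse failure probability $1/\delta$, and that clipping removes this dependence. Their clipping level is tuned to one noise class and one $\delta$. Could some other device do better when one run must serve many noise classes and confidence levels? We prove that for convex problems it cannot. For **every** stochastic first-order method there is a clipping rule with which projected AdaGrad-Norm and Adam-Norm match all of its high-probability guarantees at once, up to a universal factor and a deterministic term. This holds for all classes defined by convex constraints on the noise norm. Moreover, in the same sense, a family of guarantees is jointly attainable whenever every two of its members are. As an application, we show that every method that adapts to the noise variance has complexity polynomial in $1/\delta$, and we find the best exponent up to a constant factor.

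## 1. Introduction

Gradient clipping is the standard way to obtain high-probability convergence under heavy-tailed noise. For adaptive methods its effect was isolated by Chezhegov et al. (2025). They constructed convex problems on which the complexity of AdaGrad and Adam is a power of $1/\delta$, and proved bounds polylogarithmic in $1/\delta$ for clipped versions.

This repair has a cost. AdaGrad-Norm attains the rate $\sigma/\sqrt K$ at constant confidence without knowing the noise level $\sigma$. The clipped methods use $\sigma$, the moment order $\alpha$ and $\delta$. The two algorithms thus offer different *collections* of guarantees, and neither collection contains the other. Clipping is also only one option among many: one could use medians of batches, trimming, restarts, or several runs followed by selection. Minimax theory does not rank these options, because it treats one noise class and one $\delta$ at a time. We therefore ask:

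> *Can any method keep the noise adaptivity of AdaGrad and depend polylogarithmically on $1/\delta$?*
>
> *Can any method offer a collection of guarantees that no clipped AdaGrad or Adam offers?*

For convex problems, both answers are no.

### 1.1. Our Contributions

- **Every method has a hidden clipping level.** To any method and any accuracy we attach one number. If the method reaches that accuracy for some noise class and confidence level, this number is a good clipping level for them (Theorem 2.2).

- **Clipped AdaGrad-Norm and Adam-Norm form a complete class.** A rule costing $O(\log K)$ extra scalar operations per step combines the hidden levels and reproduces all guarantees of the original method. It is even enough that the guarantees be attainable two at a time (Theorem 3.2). For Lipschitz objectives in high dimension and $\delta\ge e^{-\sqrt K}$, the only loss is a constant factor (Corollary 3.3).

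- **Polynomial tails are the price of noise adaptivity.** Any method with stochastic error term $A\sigma R/\sqrt K$ for all $\sigma$ needs $\delta^{-\Omega(1/((\alpha-1)A^2))}$ steps (Theorem 2.3). An explicit clipping rule attains this exponent up to a constant factor (Corollary 3.4).

### 1.2. Preliminaries

We minimize $f:\mathbb R^d\to\mathbb R$ using $K\ge2$ oracle calls.

**Notation.** Let $Q=\{x:\|x\|\le R\}$, and let $\Pi_Q$ be the Euclidean projection onto $Q$. The projection of $g$ onto the centered ball of radius $\lambda$ is $\mathrm{clip}(g,\lambda)$. Throughout, $\delta\in(0,1/16]$ and $\ell=\ln(1/\delta)$. For a random variable $X\ge0$, put
$$\tau_X(u)=\mathbb E[X\mathbf 1\{X\ge u\}].$$
We write $Y\preceq X$ if $\mathbb E\phi(Y)\le\mathbb E\phi(X)$ for every convex nondecreasing $\phi:[0,\infty)\to\mathbb R$.

A *noise class* $\mathcal N$ is a nonempty set of laws of integrable nonnegative random variables such that $X\in\mathcal N$ and $Y\preceq X$ imply $Y\in\mathcal N$. The usual heavy-tailed model is
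$$\mathcal N_{\alpha,\sigma}=\{X:\mathbb EX^\alpha\le\sigma^\alpha\},\qquad\alpha\in(1,2].$$
Other examples are bounded noise, sub-Gaussian and all other Orlicz balls, and $\{X:X\preceq X_0\}$ for any integrable $X_0$.

**Assumption 1.1.** At the query $x_t$, the oracle returns $g_t=\nabla f(x_t)+\xi_t$. Conditionally on the past, including $x_t$, the noise $\xi_t$ has mean zero and the law of $\|\xi_t\|$ belongs to $\mathcal N$.

**Assumption 1.2.** The function $f$ is convex and $L$-smooth on $\mathbb R^d$ and has a minimizer $x^*\in Q$. We write $f_*=f(x^*)$.

On $Q$, Assumption 1.2 gives
$$\|\nabla f(x)\|\le G:=2LR,\qquad f(x)-f_*\le2GR,\qquad\|\nabla f(x)\|^2\le2L(f(x)-f_*).\tag{1}$$

**Methods and guarantees.** A *method* is any randomized procedure that makes $K$ oracle calls and outputs a point $\hat x$. It may depend on $K,L,R,d$. It *meets the guarantee* $(\mathcal N,\varepsilon,\delta)$ if
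$$\mathbb P\{f(\hat x)-f_*>\varepsilon\}\le\delta$$
on every problem satisfying Assumptions 1.1 and 1.2.

### 1.3. Related Work

**High-probability convergence.** Bounds for truncated or clipped methods were proved by Nazin et al. (2019), Gorbunov et al. (2020) and Sadiev et al. (2023). Recent work treats weak moments (Nekrasova et al., 2026) and the geometry of the noise (Zhang et al., 2026). Carmon and Hinder (2024) determine minimax error quantiles and study the price of not knowing the distance to the solution and the gradient scale. These results compare algorithms with a minimax rate at a given $\delta$. We know of no earlier theorem that matches all guarantees of an arbitrary method.

**AdaGrad and Adam.** Chezhegov et al. (2025), Liu (2026), Jin et al. (2026) and Mazumder et al. (2026) give upper and lower bounds for particular update rules. Our negative result makes no reference to the update rule.

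**Origins of the techniques.** The closest earlier result is Theorem 3.2 of Devroye et al. (2016). It says that one mean estimator can be sub-Gaussian at many confidence levels if the variance is known up to a bounded ratio, but not otherwise. Our change of measure between two outlier frequencies is essentially theirs. Tilting a symmetric law is also standard; see, e.g., Nekrasova et al. (2026).

Our clipping rule is an online form of the method of Lepski (1990). Charging the mass removed from the gradients to the regret appears in Cutkosky (2019) and van Erven et al. (2021). Lemma A.1 and its use with smoothness follow Streeter and McMahan (2010), Alacaoglu et al. (2020) and Levy et al. (2018).

## 2. Failure of Every Noise-Adaptive Method

We first say what makes a clipping level good for accuracy of order $sR$.

**Definition 2.1.** Let $s>0$ and $w=16Ks/\ell$. A level $\Lambda\in(0,16Ks]$ is *$(\mathcal N,s,\delta)$-admissible* if every $X\in\mathcal N$ satisfies
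$$\tau_X(\Lambda)\le2s,\tag{bias}$$
$$\tau_X(u)\le2s\,e^{-u/w}\quad\text{whenever }\max\{w,4s\}\le u\le\Lambda,\tag{tail}$$
$$\mathbb E\min\{X,w\}^2\le2sw.\tag{variance}$$

Increasing $\Lambda$ preserves (bias), and decreasing it preserves (tail). Hence the admissible levels form an interval, possibly empty.

**Theorem 2.2 (Hidden clipping level).** *For every method $\mathcal A$ and every $s\in(0,LR]$ there is a level $\Lambda_{\mathcal A}(s)$ in the grid*
$$\Gamma(s)=\{2s,4s,8s,\dots\}\cap(0,16Ks]$$
*with the following property. Whenever $\mathcal A$ meets $(\mathcal N,\varepsilon,\delta)$ with $\varepsilon<sR/32$, the level $\Lambda_{\mathcal A}(s)$ is $(\mathcal N,s,\delta)$-admissible.*

The level does not depend on $\mathcal N$, $\varepsilon$ or $\delta$.

*Sketch of the proof.* Run $\mathcal A$ on a quadratic whose linear term has size $s$ and is carried entirely by outliers. Make the outliers larger and rarer, and let $\Lambda_{\mathcal A}(s)$ mark the first size at which the method stops responding. Any class on which $\mathcal A$ succeeds must exclude that instance, which gives (bias). Outliers of each smaller size can mislead $\mathcal A$, so they must be rare in the class, which gives (tail). The complete proof is in Appendix B.

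Call a method *$(A,\varepsilon_0)$-adaptive*, where $A\ge1$, if it meets
$$\big(\mathcal N_{2,\sigma},\ \varepsilon_0+A\sigma R/\sqrt K,\ 1/16\big)\quad\text{for every }\sigma>0.$$
For fixed momentum, projected AdaGrad-Norm and Adam-Norm have this property with $A=O(1)$ and $\varepsilon_0=O(LR^2/K)$; see Remark A.2.

**Theorem 2.3.** *Let a method be $(A,\varepsilon_0)$-adaptive, put $k=2^{15}A^2$, and let $K\ge4k$. Suppose it meets $(\mathcal N_{\alpha,\sigma},\varepsilon,\delta)$, where $\varepsilon>0$, $\varepsilon_0\le\varepsilon\le LR^2/128$ and $\delta\le e^{-16k}$. Then*
$$K\ \ge\ k\left(\frac{\sigma R}{256\,\varepsilon}\right)^{\frac\alpha{\alpha-1}}\delta^{-\frac1{16(\alpha-1)k}}.\tag{2}$$

**Adaptivity causes the failure.** For the particular algorithms they study, Chezhegov et al. (2025) obtain much larger exponents. Theorem 2.3 shows that no modification can remove the power law while keeping $A$ bounded.

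**Time-independent noise.** Their examples place the noise at one chosen step. All our hard instances use i.i.d. additive noise.

## 3. New Upper Bounds

**Methods.** Let $J=\lceil\log_2K\rceil$ and $s_j=2^{j-J}LR$ for $j=0,\dots,J$. A *ladder* is any sequence of positive numbers $\Lambda_0,\dots,\Lambda_J$, not necessarily monotone. Rung $j$ is meant for accuracy of order $s_jR$. The algorithm records how much the clipped gradients of neighboring rungs have disagreed, and uses the lowest rung from which all disagreements upward are small.

> **Algorithm 1: Ladder-clipped AdaGrad-Norm/Adam-Norm**
>
> **Input:** a ladder $(\Lambda_j)$, $\beta_1\in[0,1)$, $\beta_2\in[1-1/K,1]$.
>
> Set $\lambda_j=\Lambda_j+G$, $x_1=m_0=0$, $b_0=0$, $D_{j,0}=0$. For $t=1,\dots,K$, query $g_t$ at $x_t$ and compute:
>
> 1. $D_{j,t}=D_{j,t-1}+\big|\min\{\|g_t\|,\lambda_j\}-\min\{\|g_t\|,\lambda_{j+1}\}\big|$ for $0\le j<J$.
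> 2. $j_t=\min\{i\in\{0,\dots,J\}:D_{j,t}\le300Ks_j\text{ for all }i\le j<J\}$.
> 3. $\tilde g_t=\mathrm{clip}(g_t,\lambda_{j_t})$.
> 4. $m_t=\beta_1m_{t-1}+(1-\beta_1)\tilde g_t$ and $b_t=\sqrt{\beta_2b_{t-1}^2+\|\tilde g_t\|^2}$.
> 5. $x_{t+1}=\Pi_Q(x_t-Rm_t/b_t)$, with $0/0=0$.
>
> **Output:** $\bar x=\frac1K\sum_{t=1}^Kx_t$.

The choice $\beta_2=1$ gives AdaGrad-Norm with momentum. The choice $\beta_2=1-1/K$ gives Adam-Norm, with the factor $1-\beta_2$ absorbed into the stepsize.

**Convergence results.** The conditions that Theorem 2.2 shows to be necessary are also sufficient.

**Theorem 3.1.** *Let $\bar s\ge LR\ell/K$. Suppose $\Lambda_j$ is $(\mathcal N,s_j,\delta)$-admissible for every $j$ with $s_j>\bar s$. Then Algorithm 1 meets*
$$\left(\mathcal N,\ \frac{13000\,R\bar s}{(1-\beta_1)^2},\ \delta\right).$$

Our main result combines the two directions. Below, $C=5\cdot10^5$.

**Theorem 3.2 (Completeness of clipping).** *Let $\mathcal G$ be any family of guarantees. Suppose that every two members of $\mathcal G$, not necessarily distinct, are met by a common method, which may depend on the pair. Then there is one ladder with which Algorithm 1 meets*
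$$\left(\mathcal N,\ \frac C{(1-\beta_1)^2}\Big(\varepsilon+\frac{LR^2\ln(1/\delta)}K\Big),\ \delta\right)\quad\text{for every }(\mathcal N,\varepsilon,\delta)\in\mathcal G.\tag{3}$$
*In particular, $\mathcal G$ may consist of all guarantees met by an arbitrary method $\mathcal A$. In that case one can take $\Lambda_j=\Lambda_{\mathcal A}(s_j)$.*

In the *Lipschitz setting*, we instead minimize a convex $f$ over $Q$, with subgradients of norm at most $G$ on $Q$. Methods must output a point of $Q$, and Algorithm 1 uses $L:=G/(2R)$. Here the additive term disappears.

**Corollary 3.3.** *There are absolute constants $c_1,C_1$ such that the following holds in the Lipschitz setting with $d\ge c_1K$. For every method there is a ladder such that, whenever the method meets $(\mathcal N,\varepsilon,\delta)$ with $\delta\ge e^{-\sqrt K}$, Algorithm 1 meets $(\mathcal N,C_1\varepsilon/(1-\beta_1),\delta)$.*

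Back in the smooth setting, a geometric ladder matches Theorem 2.3.

**Corollary 3.4.** *Let $k\ge1$ and $\Lambda_j=Ks_j/k$. For every $\alpha\in(1,2]$, $\sigma\ge0$ and $\delta$, under noise from $\mathcal N_{\alpha,\sigma}$, with probability at least $1-\delta$,*
$$f(\bar x)-f_*\le\frac C{(1-\beta_1)^2}\left(\frac{LR^2\ell}K+\sigma R\Big(\frac kK\Big)^{\frac{\alpha-1}\alpha}\delta^{-\frac1{\alpha k}}\right).$$

**Discussion of the results.** For fixed $\beta_1$, the method in Corollary 3.4 is adaptive with $A=O(\sqrt k)$. Its stochastic term is $O(\varepsilon)$ once
$$K\ge k(\sigma R/\varepsilon)^{\frac\alpha{\alpha-1}}\delta^{-\frac1{(\alpha-1)k}}.$$
Comparing with (2), for all $A$ above an absolute constant, the best exponent of $1/\delta$ among adaptive methods is $\Theta\big(1/((\alpha-1)A^2)\big)$.

The hypothesis of Theorem 3.2 is used only on isotropic quadratics with i.i.d. noise in one coordinate. Its conclusion covers all smooth convex objectives and noise that depends on the whole history. So neither the dimension nor time dependence changes what is attainable, beyond the loss in (3).

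**Scope.** The deterministic term in (3) is the unaccelerated one, as in Chezhegov et al. (2025), and accelerated methods can do better when it dominates. Unlike their algorithms, ours uses a projection. Our classes constrain only the norm of the noise, so gains from symmetry or covariance structure are not covered. The constants are not optimized, we report no experiments, and we leave the non-convex case open.

## A. Technical Details and Auxiliary Results

**Additional notation.** Let $\mathbb E_t$ denote expectation conditional on everything before $\xi_t$ is drawn. Put $X_t=\|\xi_t\|$ and $\rho=6/(1-\beta_1)$.

**Auxiliary results.** We use two standard facts. First, if $\kappa>0$ and an adapted sequence satisfies $\mathbb E_te^{\kappa W_t}\le1+\kappa c$, then Markov's inequality gives
$$\mathbb P\Big\{\sum_{t=1}^KW_t>Kc'\Big\}\le e^{-\kappa K(c'-c)}.\tag{4}$$
Second, if an event has probability at least $1/2$ under $P$ and at most $\delta$ under $P'$, then data processing gives
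$$\mathrm{KL}(P\|P')\ge\ell/2-\ln2\ge\ell/4.\tag{5}$$

**Lemma A.1.** *For arbitrary vectors $\tilde g_t$, Steps 4–5 of Algorithm 1 ensure that, for all $x\in Q$,*
$$\sum_{t=1}^K\langle\tilde g_t,x_t-x\rangle\le\rho RB_K,\qquad B_t^2:=\sum_{r\le t}\|\tilde g_r\|^2.$$

*Proof.* Initial steps with $B_t=0$ contribute nothing and are omitted. Since $\beta_2^K\ge1/4$, we have $B_t/2\le b_t\le B_t$. Also $b_t\ge(1-1/K)b_{t-1}$, so
$$\sum_t(b_t-b_{t-1})_+=b_K+\sum_t(b_{t-1}-b_t)_+\le2B_K.$$
By Jensen's inequality, $\|m_t\|^2\le(1-\beta_1)\sum_{r\le t}\beta_1^{t-r}\|\tilde g_r\|^2$. Therefore
$$M:=\sum_t\frac{\|m_t\|^2}{b_t}\le2\sum_r\frac{\|\tilde g_r\|^2}{B_r}\le4B_K.$$
The projection is nonexpansive, so
$$\langle m_t,x_t-x\rangle\le\frac{b_t}{2R}\big(\|x_t-x\|^2-\|x_{t+1}-x\|^2\big)+\frac{R\|m_t\|^2}{2b_t}.$$
Summing and using $\|x_t-x\|\le2R$ gives $\sum_t\langle m_t,x_t-x\rangle\le4RB_K+RM/2\le6RB_K$. Summation by parts gives
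$$\sum_t\langle m_t-m_{t-1},x_t-x\rangle=\langle m_K,x_K-x\rangle+\sum_{t<K}\langle m_t,x_t-x_{t+1}\rangle\le2RB_K+RM\le6RB_K.$$
The claim follows from $\tilde g_t=m_t+\frac{\beta_1}{1-\beta_1}(m_t-m_{t-1})$. ∎

**Remark A.2.** Take $\tilde g_t=g_t$ with noise from $\mathcal N_{2,\sigma}$, and let $S=\sum_t(f(x_t)-f_*)$. Lemma A.1, (1) and Jensen's inequality give $\mathbb ES\le\rho R\sqrt{2L\,\mathbb ES+K\sigma^2}$. Hence $\mathbb ES\le2\rho^2LR^2+2\rho\sigma R\sqrt K$. By Markov's inequality, the unclipped method is $(32\rho,\ 32\rho^2LR^2/K)$-adaptive.

## B. Missing Proofs from Section 2

### B.1. Test Problems

Fix $s\in(0,LR]$. Let $Z$ be a real random variable with mean $\mu\in[0,s]$, and let $Z_1,\dots,Z_K$ be i.i.d. copies. Consider
$$f(x)=\frac s{2R}\|x\|^2-\mu\langle e_1,x\rangle,\qquad g_t=\frac sRx_t-Z_te_1.$$
Assumption 1.2 holds with $x^*=(\mu R/s)e_1$. The output of a method is a fixed function of $Z_1,\dots,Z_K$ and of its random seed, whatever the law of $Z$. Define the event
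$$\mathcal E=\{\langle e_1,\hat x\rangle>3R/4\}.$$

Call $Z$ *legal* if $|Z-\mu|\in\mathcal N$. The error equals $\frac s{2R}\|\hat x-x^*\|^2$, which is at least $sR/32$ when $\|\hat x-x^*\|\ge R/4$. Thus, if the method meets $(\mathcal N,\varepsilon,\delta)$ with $\varepsilon<sR/32$, every legal $Z$ satisfies
$$\mu=s\ \Rightarrow\ \mathbb P(\mathcal E)\ge1-\delta,\qquad\quad\mu\le s/2\ \Rightarrow\ \mathbb P(\mathcal E)\le\delta.\tag{6}$$

For $a\ge2s$, let $Z_{a,\mu}$ equal $a/2$ with probability $2\mu/a$ and $0$ otherwise. Write $P_{a,\mu}$ for the resulting joint law of the sample and the seed.

**Lemma B.1.** *Let $X\in\mathcal N$. If $2|Z|\preceq X$, then $Z$ is legal. In particular, $Z_{a,\mu}$ is legal if $2\mu\le\tau_X(a)$.*

*Proof.* Let $\phi$ be convex and nondecreasing, and without loss of generality $\phi(0)=0$. Then
$$\mathbb E\phi(|Z-\mu|)\le\tfrac12\mathbb E\phi(2|Z|)+\tfrac12\phi(2\mathbb E|Z|)\le\mathbb E\phi(2|Z|),$$
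which proves the first claim. Since $\phi(u)/u$ is nonnegative and nondecreasing,
$$\mathbb E\phi(2Z_{a,\mu})=2\mu\,\frac{\phi(a)}a\le\tau_X(a)\frac{\phi(a)}a\le\mathbb E\phi(X).\qquad∎$$

### B.2. Proof of Theorem 2.2

Let $\Lambda=\Lambda_{\mathcal A}(s)$ be the smallest $a\in\{2s,4s,\dots\}$ such that
$$P_{a,s}(\mathcal E)<1/2\quad\text{or}\quad a\ge8Ks.$$
It lies in $\Gamma(s)$ and depends only on $\mathcal A$ and $s$. Suppose that $\mathcal A$ meets $(\mathcal N,\varepsilon,\delta)$ with $\varepsilon<sR/32$, and fix $X\in\mathcal N$.

**Bias.** We claim that $P_{\Lambda,s}(\mathcal E)<1/2$. This needs checking only when $\Lambda\ge8Ks$. Then the sample contains a nonzero value with probability at most $2Ks/\Lambda\le1/4$. Since $Z\equiv0$ is legal, (6) gives $P_{\Lambda,s}(\mathcal E)\le1/4+\delta<1/2$.

By the claim and (6), $Z_{\Lambda,s}$ is not legal. Lemma B.1 yields $\tau_X(\Lambda)<2s$.

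**Tail.** Let $\max\{w,4s\}\le u\le\Lambda$, and choose $a\in\Gamma(s)$ with $u/2\le a<u$. Since $a<\Lambda$, we have $P_{a,s}(\mathcal E)\ge1/2$.

Put $\mu=\frac12\min\{\tau_X(a),s\}$. If $\mu=0$, then $\tau_X(u)=0$ and we are done. Otherwise, Lemma B.1 and (6) give $P_{a,\mu}(\mathcal E)\le\delta$. Bernoulli laws with parameters $p\ge q$ have divergence at most $p\ln(p/q)$, so by (5),
$$\frac\ell4\le\mathrm{KL}(P_{a,s}\|P_{a,\mu})\le\frac{2Ks}a\ln\frac s\mu.$$
Hence $\mu\le se^{-2a/w}\le se^{-u/w}<s/2$. It follows that $\mu=\tau_X(a)/2$, and so $\tau_X(u)\le\tau_X(a)\le2se^{-u/w}$.

**Variance.** Let $\nu_0$ be the law of $\frac12\min\{X,w\}$ multiplied by an independent uniform sign, and let $v$ be its variance. If (variance) fails, then $v>sw/2$. In that case $|sz/v|<1$ on the support of $\nu_0$, and
$$\nu_1(dz)=(1+sz/v)\,\nu_0(dz)$$
is a probability law with mean $s$. By symmetry of $\nu_0$, the variable $|Z|$ has the same law under $\nu_0$ and $\nu_1$. Both are therefore legal by Lemma B.1. Now (5) and (6) give
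$$\frac\ell4\le K\,\mathrm{KL}(\nu_1\|\nu_0)\le K\chi^2(\nu_1\|\nu_0)=\frac{Ks^2}v<\frac{2Ks}w=\frac\ell8,$$
a contradiction. ∎

### B.3. Proof of Theorem 2.3

Put
$$s=128\varepsilon/R\le LR,\qquad u=Ks/k\ge4s,\qquad\sigma_1=\varepsilon\sqrt K/(AR).$$
Then $\sigma_1^2=2su<u^2$. By adaptivity, the method meets $(\mathcal N_{2,\sigma_1},2\varepsilon,1/16)$. Since $2\varepsilon<sR/32$, its hidden level $\Lambda$ at scale $s$ is admissible for both $(\mathcal N_{2,\sigma_1},s,1/16)$ and $(\mathcal N_{\alpha,\sigma},s,\delta)$.

Suppose that $\Lambda<u$, and choose $a$ with $\max\{\Lambda,\sigma_1\}<a<u$. Let $X$ equal $a$ with probability $\sigma_1^2/a^2$ and $0$ otherwise. Then $X\in\mathcal N_{2,\sigma_1}$ and $\tau_X(\Lambda)=\sigma_1^2/a>2s$, contradicting (bias). So $\Lambda\ge u$.

Also $u/w=\ell/(16k)\ge1$, so (tail) applies at $u$ for the second class. Apply it to the variable that equals $u$ with probability $\min\{1,\sigma^\alpha/u^\alpha\}$ and $0$ otherwise:
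$$\min\{u,\ \sigma^\alpha u^{1-\alpha}\}\le2s\,\delta^{1/(16k)}.$$
Since $u>2s$, the minimum is its second entry. Thus $\sigma^\alpha(k/K)^{\alpha-1}\le(2s)^\alpha\delta^{1/(16k)}$, which is (2). ∎

## C. Missing Proofs from Section 3

### C.1. Technical Lemmas

In this subsection we fix $i$ with $s_i\ge LR\ell/K$, and assume that $\Lambda_j$ is $(\mathcal N,s_j,\delta)$-admissible for all $j\ge i$. Put $w_j=16Ks_j/\ell$. Since $s_i\le LR$, we have $\ell\le K$. Consequently,
$$w_j\ge16s_j\quad\text{and}\quad w_j\ge8G\qquad(j\ge i).$$
Let $\hat g_t=\mathrm{clip}(g_t,\lambda_i)$, computed along the trajectory of Algorithm 1.

**Lemma C.1.** *For $j\ge i$, $X\in\mathcal N$ and $a>0$,*
$$\mathbb E\Big[Xe^{\min\{X,\Lambda_j\}/(2w_j)}\mathbf 1\{X\ge a\}\Big]\le2\tau_X(a)+2s_j.$$
*Moreover, $\tau_X(w_j)\le2s_j$.*

*Proof.* Drop the index $j$. We have
$$e^{\min\{X,\Lambda\}/(2w)}\le2+\int_w^{\max\{w,\Lambda\}}\frac{e^{u/(2w)}}{2w}\mathbf 1\{X\ge u\}\,du.$$
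Multiply by $X\mathbf 1\{X\ge a\}$ and take expectations. By (tail), the integral contributes at most $\int_w^\infty\frac swe^{-u/(2w)}du\le2s$. The last claim follows from (tail) if $w\le\Lambda$, and from (bias) otherwise. ∎

The next lemma shows that the algorithm imitates rung $i$ without knowing $i$.

**Lemma C.2.** *With probability at least $1-\delta/4$,*
$$\sum_{t=1}^K\|\tilde g_t-\hat g_t\|\le300Ks_i.$$

*Proof.* Fix $j$ with $i\le j<J$, and let $p_j=\mathbb P\{D_{j,K}>300Ks_j\}$. Let $\Lambda'\le\Lambda''$ be the levels $\Lambda_j,\Lambda_{j+1}$ in increasing order. Since $\|g_t\|\le G+X_t$,
$$D_{j,t}-D_{j,t-1}\le U_t:=\min\{X_t,\Lambda''\}\mathbf 1\{X_t\ge\Lambda'\}.$$
By (bias), $\tau_X(\Lambda')\le4s_j$ for all $X\in\mathcal N$. We bound $p_j$ in two ways.

**A bound in terms of $\delta$.** Take $\kappa=1/(4w_j)=1/(2w_{j+1})$. Apply Lemma C.1 at the rung of $\Lambda''$, with $a=\Lambda'$:
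$$\mathbb E_te^{\kappa U_t}\le1+\kappa\,\mathbb E_t[U_te^{\kappa U_t}]\le1+12\kappa s_j.$$
Since $\kappa Ks_j=\ell/64$, inequality (4) gives $p_j\le e^{-288\ell/64}\le\delta^4$.

**A bound that decays in $j$.** Let $a=16Ks_i\ge\Lambda_i$. By (bias) at rung $i$, the sum $\sum_tU_t\mathbf 1\{X_t\ge a\}$ has mean at most $2Ks_i$. The variables $U_t\mathbf 1\{X_t<a\}$ have conditional means at most $4s_j$ and conditional second moments at most $4as_j$. Use the threshold $150Ks_j$ for each of the two sums. Markov's inequality for the first and Chebyshev's inequality for the martingale part of the second give
$$p_j\le\frac{2Ks_i}{150Ks_j}+\frac{4Kas_j}{(146Ks_j)^2}\le2^{i-j}.$$

Taking the geometric mean of the two bounds,
$$\sum_{j=i}^{J-1}p_j\le\delta^2\sum_{n\ge0}2^{-n/2}\le4\delta^2\le\delta/4.$$

**Pathwise comparison.** Suppose that $D_{j,K}\le300Ks_j$ for all $i\le j<J$. Then $j_t\le i$ for every $t$. All clipped versions of $g_t$ point in the same direction, so
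$$\sum_t\|\tilde g_t-\hat g_t\|\le\sum_{j<i}\ \sum_{t:\,j_t\le j}(D_{j,t}-D_{j,t-1}).$$
If an inner sum is nonempty, let $t'$ be its last index. That sum is at most $D_{j,t'}$, which is at most $300Ks_j$ by Step 2. Finally, $\sum_{j<i}s_j\le s_i$. ∎

**Lemma C.3.** *Let $\theta_t=\hat g_t-\nabla f(x_t)$. With probability at least $1-2\delta^2$,*
$$\sum_t\langle\theta_t,x^*-x_t\rangle\le154RKs_i,\qquad\Big(\sum_t\|\theta_t\|^2\Big)^{1/2}\le100Ks_i.$$

*Proof.* Drop the index $i$. Clipping at $\lambda=\Lambda+G$ is nonexpansive and fixes $\nabla f(x_t)$. Together with (bias), this gives
$$\|\theta_t\|\le Y_t:=\min\{X_t,\Lambda+2G\},\qquad\|\mathbb E_t\theta_t\|\le\mathbb E_t(X_t-\Lambda)_+\le2s.$$
Put $\kappa=1/(2w)$ and $H_t=Y_t\min\{Y_t/w,1\}$. On $\{X_t<w\}$ we use (variance). On $\{X_t\ge w\}$ we use Lemma C.1 and $2G\kappa\le1/8$. This yields
$$\mathbb E_t[H_te^{\kappa Y_t}]\le e^{1/2}\cdot2s+e^{1/8}\cdot6s\le11s.$$
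Let $V_t=\langle\theta_t,x^*-x_t\rangle/(2R)$, so that $|V_t|\le Y_t$ and $\mathbb E_tV_t\le2s$. Using $e^z\le1+z+|z|\min\{|z|,1\}e^{|z|}$ for $V_t$, and $e^z\le1+ze^z$ together with $H_t\le Y_t$ for $H_t$, we get
$$\mathbb E_te^{\kappa V_t}\le1+13\kappa s,\qquad\mathbb E_te^{\kappa H_t}\le1+11\kappa s.$$
Here $\kappa Ks=\ell/32$. By (4), each of $\sum_tV_t$ and $\sum_tH_t$ exceeds $77Ks$ with probability at most $\delta^2$.

When neither does, the first claim holds. For the second, split the steps according to whether $Y_t\le w$ and use $w\le6Ks$:
$$\Big(\sum_tY_t^2\Big)^{1/2}\le\Big(w\sum_tH_t\Big)^{1/2}+\sum_tH_t\le(\sqrt{462}+77)Ks\le100Ks.\qquad∎$$

### C.2. Proof of Theorem 3.1

If $\bar s\ge LR$, the claim follows from (1). Otherwise, let $i$ be the smallest index with $s_i>\bar s$. Since $s_0\le LR/K<\bar s$, we have $s_i\le2\bar s$.

Put $\zeta_t=\tilde g_t-\nabla f(x_t)$. By Lemmas C.2 and C.3, with probability at least $1-\delta$,
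$$\sum_t\langle\zeta_t,x^*-x_t\rangle\le800RKs_i,\qquad\Big(\sum_t\|\zeta_t\|^2\Big)^{1/2}\le400Ks_i.$$
On this event, convexity and Lemma A.1 show that $S=\sum_t(f(x_t)-f_*)$ satisfies
$$S\le\rho R\Big(\sum_t\|\nabla f(x_t)\|^2\Big)^{1/2}+(400\rho+800)RKs_i.\tag{7}$$
By (1), the first term is at most $\rho R\sqrt{2LS}\le S/2+\rho^2LR^2$. Since $LR\le Ks_i$,
$$f(\bar x)-f_*\le\frac SK\le(2\rho^2+800\rho+1600)Rs_i\le\frac{6500\,Rs_i}{(1-\beta_1)^2}\le\frac{13000\,R\bar s}{(1-\beta_1)^2}.\qquad∎$$

### C.3. Proof of Theorem 3.2

To each $(\mathcal N,\varepsilon,\delta)\in\mathcal G$ attach the number
$$\bar s=\max\{32\varepsilon/R,\ LR\ln(1/\delta)/K\}.$$
Fix $j$ and consider the guarantees with $\bar s<s_j$. If there are none, choose $\Lambda_j$ arbitrarily.

For each such guarantee, the $(\mathcal N,s_j,\delta)$-admissible points of the finite grid $\Gamma(s_j)$ form an interval of that grid. Any two of these intervals intersect: by Theorem 2.2, both contain the hidden level of a method that meets both guarantees. Let $\Lambda_j$ be the largest of their left endpoints. By pairwise intersection it is at most every right endpoint, so it lies in all the intervals. If one method $\mathcal A$ meets all of $\mathcal G$, then $\Lambda_{\mathcal A}(s_j)$ also lies in all of them.

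Theorem 3.1 now applies to every member of $\mathcal G$ with this one ladder. It gives (3), because $32\cdot13000\le C$. ∎

### C.4. Proof of Corollary 3.3

For $s\le LR=G/2$, the test problems of Appendix B have gradients of norm at most $G$ on $Q$. Hence Theorem 2.2 holds in the Lipschitz setting. Take $\Lambda_j=\Lambda_{\mathcal A}(s_j)$, and let $\bar s$ be as in Appendix C.3.

The proof of Theorem 3.1 up to (7) uses only convexity and the first two inequalities of (1), which remain valid. The first term in (7) is now at most $\rho RG\sqrt K$. So, with probability at least $1-\delta$, the error is at most an absolute constant times
$$\frac1{1-\beta_1}\Big(\varepsilon+\frac{GR}{\sqrt K}+\frac{GR\ell}K\Big).$$

We use the classical lower bound for randomized non-smooth optimization, in the form proved by Garg et al. (2021). There are absolute constants $c_1,c_2>0$ such that, for $d\ge c_1K$, no randomized method with $K$ exact subgradient calls reaches error $c_2GR/\sqrt K$ with probability $2/3$ on every problem of the Lipschitz setting.

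Every noise class contains zero noise, so $\varepsilon\ge c_2GR/\sqrt K$. Since $\ell\le\sqrt K$, both additive terms are $O(\varepsilon)$. ∎

### C.5. Proof of Corollary 3.4

Let
$$\bar s=\max\Big\{\frac{LR\ell}K,\ \sigma\Big(\frac kK\Big)^{\frac{\alpha-1}\alpha}\delta^{-\frac1{\alpha k}}\Big\}.$$
Take $s>\bar s$, $\Lambda=Ks/k$ and $y=\ell/k$. Then $\Lambda/w=y/16$ and $\sigma^\alpha\Lambda^{1-\alpha}\le se^{-y}$. Every $X\in\mathcal N_{\alpha,\sigma}$ satisfies $\tau_X(u)\le\sigma^\alpha u^{1-\alpha}$, so (bias) holds.

Since $z^{\alpha-1}\le e^z$ for $z\ge0$,
$$\sigma^\alpha w^{1-\alpha}\le se^{-y}(y/16)^{\alpha-1}\le se^{-y/16}=se^{-\Lambda/w}.$$
For $w\le u\le\Lambda$, this gives $\tau_X(u)\le se^{-\Lambda/w}\le se^{-u/w}$, so (tail) holds. It also gives $\mathbb E\min\{X,w\}^2\le\sigma^\alpha w^{2-\alpha}\le sw$, so (variance) holds.

Thus $\Lambda_j$ is admissible whenever $s_j>\bar s$, and Theorem 3.1 completes the proof. ∎
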